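# Infrequent Exploration Is Explore-Then-Commit in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that acts greedily on all but $B$ of $T$ steps still observes $T$ rewards. We show that, in the worst case, the rewards of its greedy steps are of almost no use. Consider any model class with an outside option of known value, such as structured bandits or episodic reinforcement learning. The optimal regret with $B$ non-greedy steps equals that of adaptive explore-then-commit with $B$ samples, up to logarithmic factors and an additive estimation term. For posterior-mean greedy play under a worst-case prior, this term does not depend on the class. For $K$-armed linear bandits with the ridge estimator, the minimax regret is $\widetilde\Theta\big(T\min\{1,\sqrt{d\min\{d,\log K\}/B}\}\big)$, even with adaptively timed exploration, and we determine the rate of every fixed schedule. This proves a conjecture of Lee and Oh (2025) and solves their minimax problem up to logarithms. We also extend infrequent exploration to time-varying optimal arms, without any diversity assumption.

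## 1 Introduction

An exploring bandit algorithm gives the current user an action that it estimates to be inferior, for the benefit of later users. In a clinical trial or a live service, this may be acceptable for only a small part of the population. Everyone else must receive the action that looks best.

Lee and Oh (2025) formalize this restriction with INFEX, which runs a base algorithm on scheduled steps and acts greedily otherwise. On a fixed linear bandit, they show that $\omega(\log t)$ exploratory steps are asymptotically enough. The reason is that greedy steps generate useful data of their own. They conjecture that this threshold is too small for $\sqrt T$ minimax regret, and they leave the optimal trade-off open.

Standard lower bounds do not determine this trade-off. They count observations, and the learner has $T$ of them. It can also time its exploratory steps so as to move the estimator and steer later greedy steps toward informative actions. Three questions arise:

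1. Can greedy steps substitute for exploratory samples, in linear models or in general?
2. What is the minimax regret of a given schedule, and does adaptive timing improve it?
3. Which guarantees survive when the optimal arm changes over time?

Our contributions are as follows.

- **An equivalence for every model class.** Given an outside option, learning with $B$ non-greedy steps and explore-then-commit (ETC) with about $B$ samples have nearly the same optimal regret (Theorem 1). The required number of non-greedy steps is therefore governed by the sample complexity of pure exploration (Corollary 1).
- **The minimax rate in linear bandits.** We give upper and lower bounds that match up to logarithms in the dimension, the number of arms, the horizon and the schedule (Theorems 2 and 3). Regret $O(\sqrt T)$ requires $\Omega(T)$ non-greedy steps, whatever the algorithm.
- **Time-varying arms.** A random schedule attains the optimal rate against adversarial arm sets. On each fixed distribution of arm sets with unique optimal arms, $\omega(\log t)$ exploration remains asymptotically sufficient (Theorem 4).

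### 1.1 Related Work

**Infrequent exploration.** The lower bound of Lee and Oh (2025) covers predetermined schedules that are not $\omega(\log t)$, and their upper bound needs a fixed optimal arm and a positive gap. Jin et al. (2023) show that mixing greedy and Thompson indices in constant proportion is minimax optimal for unstructured bandits. Wang and Huang (2018) bound the payments needed to make greedy agents explore on a fixed instance. Rates of the form $T/\sqrt B$ are familiar from label-efficient prediction (Cesa-Bianchi et al., 2005), where the other steps reveal nothing. Here every step gives feedback.

**Greedy policies.** Diverse contexts make greedy play succeed (Kannan et al., 2018; Bastani et al., 2021). Slivkins et al. (2025) characterize when it has sublinear regret in finite model classes. Closest to our linear results, Banihashem et al. (2023) quantify its failure in unstructured bandits after a non-adaptive warm start. They also show that a fraction $q$ of optimistic agents restores learning at a cost proportional to $1/q$. Our lower bounds allow structured rewards and arbitrary adaptive interventions.

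**General models and techniques.** We use the protocol of Foster et al. (2021) and regression oracles as in Foster and Rakhlin (2020). Splitting greedy regret into an error on a comparator and an error on the played action appears in Song et al. (2023) and Lee and Oh (2025). Lemma 1 is the least-squares recursion of Lai and Wei (1982). Our blockwise change of measure follows Auer et al. (2002) and Audibert et al. (2014). Theorem 4(b) uses the Gram matrix of the optimal arms, whose importance was identified by Hao et al. (2020), but allows it to be singular.

## 2 Problem Setting

**Linear bandits.** The arm set $\mathcal X$ consists of at most $K$ vectors in the unit ball of $\mathbb R^d$, where $K\ge d+1$. Playing $X_t$ yields $Y_t=X_t^\top\theta^*+\eta_t$, where $\|\theta^*\|_2\le1$ and $\eta_t$ is conditionally 1-subGaussian. Write $\mu(x)=x^\top\theta^*$. The estimate available at step $t$ is $\hat\mu_t(x)=x^\top\hat\theta_{t-1}$, where
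$$V_t=I+\sum_{s\le t}X_sX_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}X_sY_s .$$

**General models.** There is a finite decision set $\mathcal X$ and a known class $\mathcal M$ containing the true model. A model assigns to each decision $x$ the joint law of a reward and a side observation. The reward has mean $\mu(x)\in[0,1]$ and 1-subGaussian noise. Write $\mu^*=\max_{x\in\mathcal X}\mu(x)$. Taking decisions to be policies covers stochastic contextual bandits and episodic reinforcement learning.

The learner may also take an *outside option* $\bot$, such as a standard treatment. It pays a known amount $v\in[0,1]$ and reveals nothing. The estimate $\hat\mu_t$ is computed from the history and satisfies $\hat\mu_t(\bot)=v$. We consider two kinds of estimate.

- **(O) Regression oracle.** For every model, every $v$ and every algorithm, $\mathbb E\sum_{t\le T}(\hat\mu_t(X_t)-\mu(X_t))^2\le\Lambda$.
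- **(P) Posterior mean.** The class is finite, the model is drawn from a known prior $\nu$, and $\hat\mu_t$ is the posterior mean of $\mu$. In this case we set $\Lambda=0$ in all bounds.

**Regret and budget.** Let $\mathrm{reg}_t$ be the best available mean, including that of $\bot$ when present, minus the mean of $X_t$. Let $\mathcal R(T)=\sum_{t\le T}\mathrm{reg}_t$. A step is *greedy* if $X_t$ maximizes $\hat\mu_t$, with any tie-breaking. The number of non-greedy steps is $N(T)$. An algorithm has *budget* $B$ if $\mathbb E N(T)\le B$. This must hold for every model or parameter, except in case (P), where it need only hold on average over $\nu$.

## 3 Algorithmic Framework

INFEX takes a base algorithm $\mathsf{Alg}$ and a schedule $\mathcal T_e\subset\mathbb N$. It follows $\mathsf{Alg}$ on $\mathcal T_e$ and is greedy elsewhere. In our upper bounds, $\mathsf{Alg}$ sees only its own steps, while the estimator sees all steps.

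Our main tool works in the opposite direction and turns a mostly greedy algorithm into an ETC algorithm. Call a step *active* if $X_t\ne\bot$. A *marked algorithm* is one that marks some of its active steps before seeing their outcomes. The greedy active steps are the ones we intend to mark. Let $L=\lceil\log_2B\rceil$.

> **Algorithm 1: Conversion to explore-then-commit**
>
> *Input:* a marked algorithm $\mathsf A_v$ for each outside value $v$, an integer $B$, a tolerance $\varepsilon$, and the actual outside value $v_0$.
>
> **Test$(v)$.** Simulate a fresh copy of $\mathsf A_v$. Execute its active steps in the environment. Answer its $\bot$ steps with reward $v$, without using a real step.
> - Once $B$ marked steps are complete, stop. Accept if their average reward is at least $v-2\varepsilon$, and reject otherwise.
> - Reject earlier if the simulation finishes its $T$ steps, or requests more than $32B$ unmarked active steps.
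>
> **Search.**
> 1. Set $\mathrm{lo}=v_0$ and $\mathrm{hi}=1$. Let $q$ be the point mass on $\bot$.
> 2. Repeat $L$ times: set $v=(\mathrm{lo}+\mathrm{hi})/2$ and run Test$(v)$ up to $2L$ times. If a run accepts, set $\mathrm{lo}=v$ and let $q$ be the empirical distribution of its marked decisions. Otherwise set $\mathrm{hi}=v$.
> 3. Draw one decision from $q$ and commit to it.

A test uses at most $33B$ real steps, so the search uses at most $66L^2B$.

## 4 Theoretical Analysis

### 4.1 Notations and Definitions

The letters $c$ and $C$ denote positive universal constants. Write $e_t(x)=\hat\mu_t(x)-\mu(x)$ and $e_t=e_t(X_t)$.

For general models, define the optimal regret with budget $B$ by
$$R^{\rm inf}(T,B)=\begin{cases}\sup_v\ \inf_{\text{budget }B}\ \sup_{M\in\mathcal M}\ \mathbb E_M\mathcal R(T)&\text{in case (O)},\\[2pt] \sup_{v,\nu}\ \inf_{\text{budget }B}\ \mathbb E_\nu\mathcal R(T)&\text{in case (P)}.\end{cases}$$
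An *$n$-step ETC algorithm* acts arbitrarily and adaptively for $n$ steps, then repeats a single decision. In both cases, define $R^{\rm etc}(T,n)=\sup_v\inf\sup_M\mathbb E_M\mathcal R(T)$, with the infimum over these algorithms. This quantity does not involve the estimator.

For linear bandits, let $f(t)=|\mathcal T_e\cap\{1,\dots,t\}|$ and
$$\kappa=\min\{d,\log_2K\},\qquad \ell=\log_2(2d/\kappa),\qquad \Gamma_T=1+d\log(1+T/d).$$

### 4.2 Main Results

**Theorem 1 (Equivalence with ETC).** *Let $2\le B\le T$ be integers and $\zeta=\sqrt{(\Lambda+\log B)/B}$. For every model class, in both cases (O) and (P),*
$$R^{\rm inf}(T,2B)\le R^{\rm etc}(T,B)+2T\sqrt{\Lambda/B},\tag{1}$$
$$R^{\rm etc}(T,66L^2B)\le CL^2\,R^{\rm inf}(T,B)+CT\zeta.\tag{2}$$

Let $s(n)$ be the minimax simple regret, that is, the smallest worst-case value of $\mathbb E[\mu^*-\mu(\hat x)]$ for a decision $\hat x$ chosen after $n$ adaptive samples.

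**Corollary 1.** *If $B\ge 2$ and $T\ge66B$, then*
$$\frac{R^{\rm inf}(T,B)}T\ge c\,s(66L^2B)-C\zeta,\qquad \frac{R^{\rm inf}(T,4B)}T\le s(B)+\frac{2B}T+C\zeta.$$

**Discussion of Theorem 1.** The lower bound in Corollary 1 does not depend on $T$. However much greedy data arrives, the average regret stays at the level that $\widetilde O(B)$ samples allow, up to $\zeta$. In case (P), $\zeta=\sqrt{\log B/B}$ is essentially the error of estimating one mean, and the size of the class plays no role. Lower bounds for pure exploration thus become lower bounds on the number of non-greedy decisions.

The outside option cannot be dropped. Suppose one of $K$ decisions pays 1 and the others pay 0, without noise. With no outside option, posterior-greedy play has regret at most $K$, whereas ETC needs $\Omega(K)$ samples to avoid linear regret.

The dependence on $\Lambda$ is needed too. In a $K$-armed bandit, UCB indices form an oracle with $\Lambda=\widetilde O(K)$, and UCB is always greedy for this oracle.

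For the ridge estimator in linear bandits, we obtain rates with no additive term.

**Theorem 2 (Minimax regret of a schedule).** *Let $\mathcal T_e$ be deterministic. Suppose the expected regret of $\mathsf{Alg}$ over its first $n$ steps is at most $r(n)$ for all $n\le T$. Then INFEX satisfies*
$$\mathbb E\mathcal R(T)\le r(f(T))+\sqrt{2T\Gamma_T}+\sum_{t\le T,\ t\notin\mathcal T_e}\min\Big\{2,\ \frac{r(f(t))}{f(t)}+\sqrt{\frac{\Gamma_T}{f(t)}}\Big\},\tag{3}$$
*where a summand with $f(t)=0$ equals 2. Moreover, let $R^*_f(T)$ be the smallest worst-case expected regret of INFEX over all base algorithms, and let*
$$\Phi_f(T)=\sum_{t\le T}\min\Big\{1,\sqrt{\frac{d\kappa}{1+f(t)}}\Big\}.$$
*Then*
$$\frac{c\,\Phi_f(T)}{\sqrt\ell\,\log(2T)}\le R^*_f(T)\le C\sqrt{\log(2T)}\ \Phi_f(T).\tag{4}$$

### 4.3 Necessity of Frequent Exploration

The lower bound in (4) comes from a result that covers all algorithms, including those that choose when to explore from the data.

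**Theorem 3.** *For all $d\ge1$, $K\ge d+1$, $T\ge1$ and $B\ge0$, there is a set of at most $K$ arms on which every algorithm with budget $B$ satisfies, under standard Gaussian noise,*
$$\sup_{\|\theta^*\|_2\le1}\mathbb E\mathcal R(T)\ge c\,T\min\Big\{1,\sqrt{\frac{d\kappa}{\ell\,(B+1)}}\Big\}.$$

Theorem 2 with $\mathcal T_e=\{1,\dots,B\}$ matches this bound within $O(\sqrt{\ell\log 2T})$ for $B\le T$. Adaptive timing therefore gains at most a logarithmic factor. Already for $d=1$, regret $O(\sqrt T)$ forces $B=\Omega(T)$, which is a strong form of the conjecture of Lee and Oh.

**Table 1.** Minimax regret for $K\ge2^d$, with each entry capped at $T$. Each entry is a lower bound up to constants and is attained within a factor $O(\sqrt{\log T})$. Constants may depend on $a$.

| Exploration | Minimax regret |
|---|---|
| Budget $B$, adaptive timing | $dT/\sqrt B$ |
| $f(t)\asymp t/m$ | $d\sqrt{mT}$ |
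| $f(t)\asymp t^a$, $0<a\le1$ | $d\,T^{1-a/2}$ |
| $f(t)\asymp(\log t)^a$ | $dT/(\log T)^{a/2}$ |

### 4.4 Time-Varying Arm Sets

Now let a finite subset $\mathcal X_t$ of the unit ball be offered at step $t$.

**Theorem 4.**

*(a) Let an adaptive adversary choose $\mathcal X_t$, after which step $t$ is made exploratory independently with probability $p$. Suppose a concave function $r(n)$ bounds the expected $n$-step regret of $\mathsf{Alg}$ against adaptive arm sets. Then INFEX satisfies*
$$\mathbb E\mathcal R(T)\le r(pT)/p+2\sqrt{2T\Gamma_T/p}.$$

*(b) Let the arm sets be i.i.d., each with an almost surely unique optimal arm. Suppose $\mathsf{Alg}$ has sublinear regret almost surely, and $\mathcal T_e$ is deterministic with $f(t)=\omega(\log t)$. Then there is an almost surely finite random time $\tau$ such that, for all $T$,*
$$\mathbb E\sum_{\tau<t\le T,\ t\notin\mathcal T_e}\mathrm{reg}_t^2\le6\Gamma_T .$$

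With LinUCB (Abbasi-Yadkori et al., 2011), part (a) gives $\widetilde O(d\sqrt{T/p})$. For arm sets of unrestricted size, this is optimal by Theorem 3 with $B=pT$.

In part (b), the greedy steps after $\tau$ have expected regret at most $\sqrt{6T\Gamma_T}$. If all gaps are at least $\Delta$, it is also at most $6\Gamma_T/\Delta$. Thus the phenomenon found by Lee and Oh needs neither a fixed optimal arm nor diversity. The statement is asymptotic, and the law of $\tau$ depends on the instance.

### 4.5 Sketch of Proof

The linear results use the following bound on the ridge estimator's errors.

**Lemma 1.** *Let $Q_t=\|\hat\theta_t-\theta^*\|_{V_t}^2$. For any adaptively chosen arms in the unit ball,*
$$\mathbb EQ_T+\tfrac12\,\mathbb E\sum_{t\le T}e_t^2\le1+\mathbb E\log\det V_T\le\Gamma_T.$$

For the upper bounds, occasional plays of a good decision keep its estimate accurate. Greedy play then cannot do much worse than that decision.

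**Lemma 2.** *Fix $S\subset\{1,\dots,T\}$. At each $t\in S$, suppose a proposal $U_t$ is formed and then played with probability $p$, using an independent coin. Otherwise the step is greedy. If $\mathbb E\sum_{t\le T}e_t^2\le\Lambda'$, then*
$$\mathbb E\sum_{t\in S}\big(\mu(U_t)-\mu(X_t)\big)\le2\sqrt{T\Lambda'/p}.$$

For the lower bounds, accuracy becomes an obstacle. A greedy active step predicts a reward of at least $v$, so such steps cannot earn much less than $v$ on average. For a marked algorithm, let $N'$ count the unmarked active steps. Let $D$ be the sum of $v-\mu(X_t)$ over the first $B$ marked steps, or over all of them if there are fewer.

**Lemma 3.** *Let $R>R^{\rm inf}(T,B)$ and $h=\sqrt{B(\Lambda+9)}$. For every $v$ there is a marked algorithm $\mathsf A_v$ such that, in every model,*
$$\mathbb E\mathcal R(T)\le4R,\qquad \mathbb EN'\le4B,\qquad \mathbb E\max\{D,0\}\le4h.$$

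If $\mu^*$ is well above $v$, low regret forces many active steps. Only $O(B)$ of them are unmarked, so the first $O(B)$ active steps already contain decisions worth about $v$ or more. This makes the test in Algorithm 1 work, and binary search over $v$ gives (2).

Theorem 3 uses the zero vector as the outside option. By Lemma 1, greedy steps play arms of mean below $-\varepsilon/4$ only $\widetilde O(d/\varepsilon^2)$ times. We construct instances on which learning to avoid such arms takes $\Omega(d\kappa/(\ell\varepsilon^2))$ samples. The budget must supply the difference. When $\kappa/\ell$ is bounded, a random-walk argument is used instead.

## 5 Conclusion

Greedy data plays two different roles. On a fixed linear instance, it eventually sustains low regret with very little exploration, even when the optimal arm varies. In the worst case, it does almost nothing to help discover a good decision, and a budget of $B$ non-greedy steps is worth about $B$ samples. It remains open to remove the logarithmic gaps and to characterize the budget for classes with no outside option.

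## A Proof of Theorem 1

Lemmas 1–3 are proved in Appendix E. Cited results are stated in Appendix F.

### A.1 Proof of Inequality (1)

Run any $B$-step ETC algorithm for $B$ steps, and let $\hat x$ be the decision it would then repeat.

In case (O), at each later step play $\hat x$ with probability $p=B/T$, and be greedy otherwise. The budget is at most $B+pT=2B$. By Lemma 2, the expected regret exceeds that of the ETC algorithm by at most $2T\sqrt{\Lambda/B}$.

In case (P), be greedy at every later step. Since $\hat x$ is already known at such a step,
$$\mathbb E_\nu\mu(X_t)=\mathbb E_\nu\hat\mu_t(X_t)\ge\mathbb E_\nu\hat\mu_t(\hat x)=\mathbb E_\nu\mu(\hat x).$$
Hence the Bayes regret is at most that of the ETC algorithm. ∎

### A.2 Proof of Inequality (2)

Fix $R>R^{\rm inf}(T,B)$ and take the algorithms $\mathsf A_v$ of Lemma 3. If $T\le66L^2B$, then $\mathsf A_{v_0}$ is itself a $66L^2B$-step ETC algorithm with regret at most $4R$, which gives (2). Otherwise $T\ge66B$, and we run Algorithm 1 with
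$$\varepsilon=\frac{64R}T+\frac{32h}B+\sqrt{\frac{8\log B}B}.$$
Fix a model. Conditionally on earlier tests, each test has the law of an initial segment of a full run of $\mathsf A_v$.

**Soundness.** Marks are chosen before rewards are seen. The total noise over the first $B$ marked steps is therefore $\sqrt B$-subGaussian. Call a run *noisy* if this total exceeds $B\varepsilon$ in absolute value. This has probability at most
$$2e^{-B\varepsilon^2/2}\le2B^{-4}\le\tfrac18.$$
If a test accepts and is not noisy, its marked decisions have average mean at least $v-3\varepsilon$.

**Completeness.** Suppose $\mu^*\ge v+\varepsilon$. Every $\bot$ step then costs at least $\varepsilon$, so a full run has at most $4R/\varepsilon\le T/16$ such steps in expectation. By Markov's inequality and Lemma 3, each of the following has probability at most $1/8$:

- more than $T/2$ steps use $\bot$;
- $N'>32B$;
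- $D>B\varepsilon$.

With probability at least $1/2$, none of these occurs and the run is not noisy. The run then has at least $T/2-32B\ge B$ marked steps, and the test does not reject early. The first $B$ marked rewards average at least $v-D/B-\varepsilon\ge v-2\varepsilon$, so the test accepts.

**The search.** Call the search *successful* if no test is noisy and every stage with $\mu^*\ge v+\varepsilon$ contains an accepting test. Since $L\le B\le 2^L$, the probability of failure is at most
$$2L^2\cdot2B^{-4}+L\,4^{-L}\le3/B.$$
A successful search maintains two invariants:
$$\max\{v_0,\mu^*\}\le\mathrm{hi}+\varepsilon,\qquad \mathbb E_{x\sim q}\,\mu(x)\ge\mathrm{lo}-3\varepsilon.$$
At the end, $\mathrm{hi}-\mathrm{lo}\le2^{-L}\le1/B$. Means lie in $[0,1]$, so the committed decision $\hat x$ satisfies
$$\mathbb E\big[\max\{v_0,\mu^*\}-\mu(\hat x)\big]\le4\varepsilon+\frac4B\le\frac{256R}T+C\zeta.\tag{5}$$

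**Total regret.** Every tested value satisfies $v\ge v_0$. The real regret of an executed step is thus at most its regret in the simulation. All simulated regrets are nonnegative, so each test costs at most $4R$ in expectation. There are at most $2L^2$ tests. Together with (5), the total is at most $(8L^2+256)R+CT\zeta$. Letting $R\downarrow R^{\rm inf}(T,B)$ proves (2). ∎

### A.3 Proof of Corollary 1

The proof of (5) needs only $T\ge66B$. Take $v_0=0$, and replace an output $\bot$ by any decision in $\mathcal X$, which cannot lower its mean. This gives $s(66L^2B)\le256R^{\rm inf}(T,B)/T+C\zeta$.

For the second bound, spend $B$ steps finding $\hat x$ and $B$ more estimating its mean. Commit to $\hat x$ if the estimate exceeds $v$, and to $\bot$ otherwise. A wrong comparison loses at most the estimation error, whose expectation is at most $B^{-1/2}$. Hence $R^{\rm etc}(T,2B)\le2B+T(s(B)+B^{-1/2})$. Now apply (1) with $2B$ in place of $B$. ∎

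## B Proof of Theorem 2

**Proof of (3).** Let $t\notin\mathcal T_e$ and $n=f(t)\ge1$. Let $\bar x$ be the average of the first $n$ exploratory arms, and let $x^*$ be an optimal arm. The vector $\bar x$ lies in the convex hull of $\mathcal X$, so greediness gives $X_t^\top\hat\theta_{t-1}\ge\bar x^\top\hat\theta_{t-1}$. Therefore
$$\mathrm{reg}_t\le(x^*-\bar x)^\top\theta^*+|\bar x^\top(\hat\theta_{t-1}-\theta^*)|+|e_t|.$$

The first term has expectation at most $r(n)/n$. Jensen's inequality gives $V_{t-1}\succeq n\bar x\bar x^\top$, so the second term is at most $\sqrt{Q_{t-1}/n}$. By Lemma 1, its expectation is at most $\sqrt{\Gamma_T/n}$. Lemma 1 also gives $\mathbb E\sum_t|e_t|\le\sqrt{2T\Gamma_T}$. Using $\mathrm{reg}_t\le2$ and adding the regret of $\mathsf{Alg}$ proves (3).

**Upper bound in (4).** Let $\mathsf{Alg}$ be phased elimination (Lemma 7), applied to halved rewards and restarted on doubling horizons. If $K>2^d$, restrict it to a $1/T$-net of $\mathcal X$ with at most $(3T)^d$ arms, which adds at most 1 to the regret. In either case, for $n\le T$ we may take
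$$r(n)=\min\big\{2n,\ C\sqrt{d\kappa n\log(2T)}\big\}.$$
The sum in (3) is then at most $C\sqrt{\log(2T)}\,\Phi_f(T)$. So are the other two terms, because $\Phi_f(T)\ge T\min\{1,\sqrt{d\kappa/(1+f(T))}\}$, $f(T)\le T$ and $\Gamma_T\le C\min\{T,d\log(2T)\}$.

**Lower bound in (4).** Regret is nondecreasing in time. Apply Theorem 3 with horizon $t$ and budget $f(t)$. It shows that the $t$-th summand of $\Phi_f(T)$ is at most $C\sqrt\ell\,R^*_f(T)/t$. Summing over $t\le T$ finishes the proof. ∎

## C Proof of Theorem 3

We use two constructions. Both contain the zero arm, whose estimate is always 0. In this section, a step is *active* if it plays a nonzero arm.

### C.1 Few Arms

**Proposition 1.** *On the arm set consisting of $0$ and the standard basis $\mathbf b_1,\dots,\mathbf b_d$, every algorithm with budget $B$ has worst-case regret at least $cT\min\{1,\sqrt{d/(B+1)}\}$.*

*Proof.* Put $b=\lfloor8B/d\rfloor$ and $n=65b+32$. It suffices to prove a lower bound of $cT/\sqrt n$.

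*Case $T\ge2n$.* Generate the successive rewards of each arm in advance, and first take $\theta^*=0$. Some arm $\mathbf b_i$ receives at most $B/d$ non-greedy pulls in expectation. It receives more than $b$ of them with probability at most $1/8$.

Let $S_j$ be the sum of this arm's first $j$ rewards. Its estimate after $j$ pulls is $S_j/(j+1)$, so pull $j+1$ is non-greedy whenever $S_j<0$. If the arm is pulled more than $n$ times, with at most $b$ non-greedy pulls, then at most $b$ of $S_1,\dots,S_n$ are negative. By Lemma 4, this last event has probability
$$\sum_{j=0}^bu_ju_{n-j}\le(2b+1)u_bu_{n-b}\le\sqrt{\frac{2b+1}{2(n-b)+1}}\le\frac18.$$
Here we used that $u_j=\binom{2j}j4^{-j}$ is decreasing, that $\sum_{j\le b}u_j=(2b+1)u_b$, and that $u_j\le(2j+1)^{-1/2}$.

Hence the event that $\mathbf b_i$ is pulled more than $n$ times has probability at most $1/4$. This event depends on the rewards of $\mathbf b_i$ only through the first $n$ of them.

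Now take $\theta^*=\mathbf b_i/(2\sqrt n)$. The two laws of these $n$ rewards have KL divergence $1/8$, and the other arms are unchanged. By Pinsker's inequality, the event now has probability at most $1/2$. The expected regret is therefore at least
$$\frac12\cdot\frac{T-n}{2\sqrt n}\ge\frac T{8\sqrt n}.$$

*Case $T<2n$.* Compare $\theta^*=\pm\mathbf b_1/(2\sqrt T)$. By Lemma 5, the two histories are within total variation distance $1/2$. So under one of the two signs, with probability at least $1/4$, at least half of the steps are suboptimal. The expected regret is then at least $\sqrt T/16\ge T/(16\sqrt{2n})$. ∎

### C.2 Many Arms

**Proposition 2.** *There is a universal constant $m_0$ with the following property. If $m\ge m_0$, $k\ge64$ and $d\ge mk+1$, then on some set of $k^m+1$ arms every algorithm with budget $B$ has worst-case regret at least $cT\min\{1,\sqrt{m^2k/(B+1)}\}$.*

*Proof.* Set
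$$n=\lceil8B\rceil+m^2k,\qquad \varepsilon=\frac m{32}\sqrt{\frac kn}\le\frac1{32}.$$
We prove a lower bound of $\varepsilon T/8$, which suffices.

Split $\mathbb R^{mk}$ into $m$ blocks of size $k$. For $a\in[k]^m$, let $\phi(a)$ have the entry $m^{-1/2}$ at position $a_j$ of each block $j$, and zeros elsewhere. The arms are $0$ and the vectors $x_a$, and the parameters are the vectors $\theta_z$, where
$$x_a=2\varepsilon\,(\phi(a),1),\qquad \theta_z=\big(\tfrac12\phi(z),-\tfrac14\big),\qquad a,z\in[k]^m.$$
Pad these with zeros to dimension $d$. All have norm at most 1.

Draw $z$ uniformly. If $X_t=x_a$, let $\sigma_t$ be the fraction of blocks with $a_j=z_j$. The mean reward is then $\varepsilon(\sigma_t-\frac12)$. If $X_t=0$, let $\sigma_t=0$. The optimal mean is $\varepsilon/2$.

*Step 1: early active steps match few blocks.* We claim that for every $n'\le2n$,
$$\mathbb E\sum_{\text{first }n'\text{ active steps}}\sigma_t\le\frac{n'}{16}.\tag{6}$$
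To prove this, we may modify the algorithm to play 0 after its $n'$-th active step. Fix a block $j$ and all other coordinates of $z$. Let $\mathbb P_i$ be the law of the history when $z_j=i$. Let $\mathbb P_0$ be its law when block $j$ of the parameter is set to zero. Let $W_i$ count the active steps with $a_j=i$.

The means under $\mathbb P_i$ and $\mathbb P_0$ differ by $\varepsilon/m$ on these steps and agree on all others. Since $0\le W_i\le n'$, Lemma 5 gives
$$\mathbb E_iW_i\le\mathbb E_0W_i+n'\frac\varepsilon{2m}\sqrt{\mathbb E_0W_i}.$$
Average over $i$, using $\sum_iW_i\le n'$ and concavity:
$$\frac1k\sum_i\mathbb E_iW_i\le n'\Big(\frac1k+\frac\varepsilon{2m}\sqrt{\frac{n'}k}\Big)\le n'\,\frac{1+\sqrt2}{64}\le\frac{n'}{16}.$$
Averaging over the other coordinates and over $j$ proves (6).

If $T\le2n$, apply (6) with $n'=T$. Since $\mathrm{reg}_t\ge\varepsilon(\frac12-\sigma_t)$, the expected regret is at least $7\varepsilon T/16$. From now on, assume $T>2n$.

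*Step 2: the estimation error is small.* Apply Lemma 1 to the algorithm modified to play 0 after its $n$-th active step. Its arms lie in $mk+1$ dimensions, and their squared norms sum to at most $8n\varepsilon^2=m^2k/128$. By the AM–GM inequality, $\log\det V_T\le2mk\log(1+m)$. Hence
$$\mathbb E\sum_{\text{first }n\text{ active steps}}e_t^2\le5mk\log(1+m).\tag{7}$$

*Step 3: there are few active steps.* Every active step is of one of three kinds:

- it is non-greedy;
- it has $\sigma_t\ge1/4$;
- it is greedy and has $\sigma_t<1/4$.

In the third case the estimate is nonnegative and the mean is below $-\varepsilon/4$, so $e_t^2\ge\varepsilon^2/16$.

Let $A$ be the smaller of $n$ and the number of active steps. The budget, (6) and (7) give
$$\mathbb EA\le B+\frac n4+\frac{80mk\log(1+m)}{\varepsilon^2}\le n\Big(\frac18+\frac14+\frac{81920\log(1+m)}m\Big).$$
For a suitable $m_0$, this is at most $n/2$. Thus $A<n$ with probability at least $1/2$. On that event, the zero arm is played at least $T/2$ times, at a cost of $\varepsilon/2$ each. The regret averaged over $z$ is at least $\varepsilon T/8$, so the same holds for some $z$. ∎

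### C.3 Combining the Constructions

Let $m=\lfloor\kappa/(128\ell)\rfloor$. If $m<m_0$, then $\kappa/\ell\le C$, and Proposition 1 proves the theorem.

Otherwise let $k=\lfloor(d-1)/m\rfloor$. Since $d/m\ge128$, we have $k\ge d/(2m)\ge64$. The function $x\mapsto x\log_2(d/x)$ is increasing for $x\le d/e$, so
$$m\log_2k\le\frac\kappa{128\ell}\log_2\frac{128\ell d}\kappa=\kappa\,\frac{6+\ell+\log_2\ell}{128\ell}\le\frac\kappa{16}.$$
Thus $k^m<K$, and the arm set of Proposition 2 has at most $K$ arms. Finally, $m^2k\ge md/2\ge d\kappa/(512\ell)$, so Proposition 2 gives the stated bound. ∎

## D Proof of Theorem 4

### D.1 Adversarial Arm Sets

Before the coin of step $t$ is tossed, let $U_t$ be the arm that $\mathsf{Alg}$ would play from $\mathcal X_t$. The state of $\mathsf{Alg}$ is updated only if the step is exploratory.

Conditionally on all the coins, $\mathsf{Alg}$ faces an adaptive adversary for $f(T)$ steps. Its expected regret is therefore at most $\mathbb E\,r(f(T))\le r(pT)$. Each coin is independent of the current arm set and proposal, so the total expected regret of $U_1,\dots,U_T$ is at most $r(pT)/p$. Lemma 2, with $\Lambda'=2\Gamma_T$ from Lemma 1, completes the proof. ∎

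### D.2 I.I.D. Arm Sets

Let $x^*$ be the optimal arm of a random arm set, and let $\Sigma=\mathbb E[x^*x^{*\top}]$. Let $\lambda$ be the smallest positive eigenvalue of $\Sigma$, or 1 if $\Sigma=0$. Almost surely, $x^*$ lies in the range of $\Sigma$. Since $\|x^*\|_2\le1$, it follows that
$$(u^\top x^*)^2\le u^\top\Sigma u/\lambda\qquad\text{for all }u.\tag{8}$$
The gap between the two best arms is positive almost surely, where a singleton has infinite gap. Choose $\gamma>0$ with $\mathbb P(\text{gap}<\gamma)\le\lambda/8$, and put $\rho=\gamma^2\lambda/16$.

*Step 1: a one-step inequality.* Fix $u$ with $u^\top\Sigma u\le\rho$. On a fresh arm set, let $X$ be greedy for $\theta^*+u$. Put $e=u^\top X$, $g=u^\top x^*$ and $F=\{X\ne x^*\}$. Greediness gives $0\le\mathrm{reg}\le e-g$, so $\mathrm{reg}^2\le2(e^2+g^2)\mathbf 1_F$. We claim that
$$\mathbb E\,\mathrm{reg}^2\le3\,\mathbb Ee^2.\tag{9}$$

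If $\mathbb P(F)\le\lambda/2$, then (8) gives $\mathbb E[g^2\mathbf 1_F]\le\frac12\mathbb Eg^2$. Hence
$$\mathbb E[g^2\mathbf 1_F]\le\mathbb E[g^2\mathbf 1_{F^c}]=\mathbb E[e^2\mathbf 1_{F^c}],$$
and so $\mathbb E\,\mathrm{reg}^2\le2\mathbb Ee^2$.

If $\mathbb P(F)>\lambda/2$, then $\mathrm{reg}\ge\gamma$ with probability at least $3\lambda/8$. Hence $\mathbb E\,\mathrm{reg}^2\ge6\rho\ge6\mathbb Eg^2$. It follows that $\mathbb E\,\mathrm{reg}^2\le2\mathbb Ee^2+\frac13\mathbb E\,\mathrm{reg}^2$, which is (9).

*Step 2: the condition eventually holds.* For any $\gamma'>0$, the fraction of suboptimal plays among the first $n$ exploratory steps is at most $\mathcal R_{\mathsf{Alg}}(n)/(n\gamma')$ plus the fraction of these steps with gap below $\gamma'$. By sublinear regret and the strong law of large numbers, the fraction of suboptimal plays tends to 0 almost surely. Applying the strong law again,
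$$\frac1{f(t)}\sum_{s\le t,\ s\in\mathcal T_e}\mathbf 1\{X_s=x_s^*\}\,x_s^*x_s^{*\top}\longrightarrow\Sigma\qquad\text{almost surely}.$$
These matrices vanish on the kernel of $\Sigma$, so they eventually dominate $\Sigma/2$. Thus $V_t\succeq f(t)\Sigma/2$ for all large $t$.

By Lemma 6, $Q_t=O(\log t)$ almost surely. Since $f(t)=\omega(\log t)$, for large $t$ we have
$$\|\hat\theta_t-\theta^*\|_\Sigma^2\le2Q_t/f(t)\longrightarrow0.$$

*Step 3: summation.* Let $G_t$ be the event $\|\hat\theta_{t-1}-\theta^*\|^2_\Sigma\le\rho$. Let $\tau$ be the last step at which $G_t$ fails, or 0 if there is none. By Step 2, $\tau$ is finite almost surely. The event $G_t$ is determined before $\mathcal X_t$ is drawn, so (9) applies conditionally on the past. With Lemma 1,
$$\mathbb E\sum_{\tau<t\le T,\ t\notin\mathcal T_e}\mathrm{reg}_t^2\le\sum_{t\le T,\ t\notin\mathcal T_e}\mathbb E[\mathbf 1_{G_t}\mathrm{reg}_t^2]\le3\,\mathbb E\sum_{t\le T}e_t^2\le6\Gamma_T.\qquad∎$$

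## E Proofs of Technical Lemmas

### E.1 Proof of Lemma 1

Let $w_t=X_t^\top V_{t-1}^{-1}X_t\le1$. We have
$$V_t(\hat\theta_t-\theta^*)=V_{t-1}(\hat\theta_{t-1}-\theta^*)+\eta_tX_t.$$
The Sherman–Morrison formula then gives
$$Q_t-Q_{t-1}=2\eta_te_t+\eta_t^2w_t-\frac{(e_t+\eta_tw_t)^2}{1+w_t}=\frac{2\eta_te_t+\eta_t^2w_t-e_t^2}{1+w_t}.$$
The noise has conditional mean 0 and conditional variance at most 1. The conditional expectation of the increment is therefore at most $\log(1+w_t)-e_t^2/2$.

Sum over $t$, using $Q_0\le1$ and $\det V_t=(1+w_t)\det V_{t-1}$. This proves the first inequality. The second is the AM–GM inequality for the eigenvalues of $V_T$. ∎

### E.2 Proof of Lemma 2

Whichever way the coin lands, $\hat\mu_t(X_t)\ge\hat\mu_t(U_t)$. Hence $\mu(U_t)-\mu(X_t)\le|e_t(U_t)|+|e_t|$. The coin is independent of $e_t(U_t)$, so
$$p\,\mathbb E\sum_{t\in S}e_t(U_t)^2\le\mathbb E\sum_{t\le T}e_t^2\le\Lambda'.$$
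By the Cauchy–Schwarz inequality, the total is at most $\sqrt{T\Lambda'/p}+\sqrt{T\Lambda'}$. ∎

### E.3 Proof of Lemma 3

Given an algorithm, mark its greedy active steps. Then $N'\le N(T)$. At a marked step $\hat\mu_t(X_t)\ge v$, so $D\le\sum' e_t$, where $\sum'$ runs over the first $B$ marked steps.

In case (O), take an algorithm with budget $B$ and worst-case regret at most $R$. The Cauchy–Schwarz inequality gives $\mathbb E\max\{D,0\}\le\sqrt{B\Lambda}\le h$, as required.

In case (P), fix a prior $\nu$, and take an algorithm with budget $B$ and Bayes regret at most $R$. Write
$$\sum\nolimits' e_t=\sum\nolimits'\big(\hat\mu_t(X_t)-Y_t\big)+\sum\nolimits'\big(Y_t-\mu(X_t)\big).$$
The first sum is a martingale in the learner's filtration, with conditional variances at most $1+\frac14$. The second is a martingale given the model, with conditional variances at most 1. Each has at most $B$ nonzero increments. Therefore $\mathbb E_\nu\max\{D,0\}\le3\sqrt B=h$.

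Consider the nonnegative loss
$$Z=\frac{\mathcal R(T)}R+\frac{N'}B+\frac{\max\{D,0\}}h.$$
We have shown that for every prior, some marked algorithm has $\mathbb E_\nu Z\le3$.

The vectors $(\mathbb E_MZ)_{M\in\mathcal M}$ of all marked algorithms form a convex set, because algorithms can be mixed by an initial random choice. Suppose this set missed the open set $(-\infty,4)^{\mathcal M}$. A separating hyperplane would then give a prior with $\mathbb E_\nu Z\ge4$ for every marked algorithm, a contradiction. So one marked algorithm has $\mathbb E_MZ<4$ for all $M$, which gives the three bounds. ∎

## F Auxiliary Lemmas

**Lemma 4 (Sparre Andersen; Feller, 1971, Section XII.8).** *Let $S_1,\dots,S_n$ be partial sums of i.i.d. variables with a continuous symmetric law. Exactly $j$ of them are negative with probability $u_ju_{n-j}$, where $u_j=\binom{2j}j4^{-j}$.*

**Lemma 5 (Lattimore and Szepesvári, 2020, Lemma 15.1, with Pinsker's inequality).** *Run one algorithm in two bandits with means $\mu,\mu'$ and standard Gaussian noise. The total variation distance between the two histories is at most*
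$$\frac12\Big(\mathbb E_\mu\sum_{t\le T}\big(\mu(X_t)-\mu'(X_t)\big)^2\Big)^{1/2}.$$

**Lemma 6 (Abbasi-Yadkori et al., 2011, Theorem 2).** *For each $\delta\in(0,1)$, with probability at least $1-\delta$, the bound $\sqrt{Q_t}\le1+\sqrt{\log\det V_t+2\log(1/\delta)}$ holds for all $t$.*

**Lemma 7 (Lattimore et al., 2020, Proposition 5.1, without misspecification).** *Consider a $d$-dimensional linear bandit with $K$ arms, 1-subGaussian noise, and mean rewards in an interval of length 1. Phased elimination with horizon $n$ has expected regret at most $C\sqrt{dn\log(nK)}$.*
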